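\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Singular Value Guarantee\\ for Spectral Model Selection in Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral estimates of the number of topics in Latent Dirichlet Allocation (LDA) need the word-topic matrix to be far from singular. The main theorem of Guti\'errez (2013) states that a $V\times K$ matrix with independent symmetric Dirichlet columns of concentration $\beta_0$ has least singular value at least of order $\sqrt{(V-K)/(\beta_0VK)}$. We give a short, self-contained proof. It consists of one Laplace transform estimate and one elimination step, and it quotes no theorem of random matrix theory. It has explicit constants and covers every aspect ratio and every Dirichlet parameter, including square matrices and priors with unbounded density. We also supply a proof of the accompanying guarantee for topic number estimation, which was left unfinished.
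\end{abstract}

\section{Introduction}

How many topics does a corpus contain? In LDA \citep{blei}, the answer is the rank of a matrix built from the first two moments of the data. That rank is visible through sampling noise only if the $K$ topics, which are probability vectors on $V$ words, are far from linearly dependent. \citet{gutierrez} proposed to obtain this property from the prior, by bounding the least singular value of the random word-topic matrix $\Phi$. That bound, his Theorem~3.8, is the result on which his guarantees rest.

In this paper we prove it by an elementary argument, in the following stronger form. Throughout, the columns of $\Phi$ are independent $\mathrm{Dir}(\beta,\dots,\beta)$ vectors in $\R^V$, and
\[
\beta_0:=\beta V,\qquad q:=\min\{\beta/2,\,1/4\},\qquad r:=\lceil 2/q\rceil .
\]

\begin{thm}\label{main}
Let $\beta>0$, $1\le K\le V$ and $m:=V-K+1$. For every $t>0$,
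\begin{equation}\label{tail}
\P\left(\sigma_K(\Phi)\le t\sqrt{\frac{V-K+1}{(\beta_0+1)VK}}\right)\le
\begin{cases}
18\,t^2 & \text{if } m\ge r,\\
8r\,(rt)^q & \text{if } m<r.
\end{cases}
\end{equation}
In particular, for every $\delta>0$ there is $c_0=c_0(\beta,\delta)>0$ such that, for all $V\ge1/\beta$ and all $K\le V$,
\begin{equation}\label{original}
\P\left(\sigma_K(\Phi)\le c_0\sqrt{\frac{V-K}{\beta_0VK}}\right)\le\delta .
\end{equation}
\end{thm}

Inequality (\ref{original}) is Guti\'errez's theorem. The first case of (\ref{tail}) shows that its constant does not depend on $\beta$ once $m\ge8$ and $\beta m\ge4$.

His Proposition~1.1 announces that $O(\ln(V/\delta)/\epsilon^2)$ samples suffice to find the topics of expected proportion above $\epsilon$. It refers to a lemma that is left blank. We prove it in the following form, where $K_\epsilon$ is the number of such topics and $\alpha_0$ is the concentration of the prior on documents.

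\begin{proposition}\label{order}
Let $\epsilon,\delta\in(0,1)$ and $n:=1+\lceil(\beta_0+1)\ln(8/(\epsilon\delta))\rceil$. Suppose that $V\ge4n^2/(\epsilon^2\delta)$ and that we observe
\[
N\ge 576\,(\alpha_0+1)^2n^4\,\frac{\ln(4/\delta)}{\epsilon^2}
\]
samples. Then the estimator $\hat K$ of Section~\ref{applications} satisfies $K_\epsilon\le\hat K\le K$ with probability greater than $1-\delta$. In particular, for fixed $\alpha_0,\beta_0,\epsilon,\delta$ and $V$ large enough, $N\ge\ln(V/\delta)/\epsilon^2$ samples suffice for every $K\le V$.
\end{proposition}

\subsection{Limitations of existing approaches}

The argument of \citet{gutierrez} passes to a matrix of Gamma variables, bounds its largest column sum, and applies the negative second moment identity of \citet{tvk}. The distance from each column to the span of the others is controlled by a noncentered variant, quoted without proof, of the distance theorem of \citet{rv09}. That theorem rests on covering arguments and Littlewood--Offord theory. The argument then takes a union bound over all $K$ columns, which does not give a constant independent of $V$ when $V-K$ stays bounded.

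Shorter arguments are known in parts of the range. \citet{cheng} use the matrix Chernoff bound. Their estimate is sharper than (\ref{original}) for tall matrices, but needs $V$ to exceed $K$ by logarithmic factors. For entries of bounded density, which here means $\beta\ge1$, distances can be controlled by the projection theorem of \citet{rv15}. A union bound, as in \citet[Lemma~3.2]{wen}, then loses a factor $K^{1/m}$. Averaging the inverse squared distances removes the loss for $m\ge3$, but not for $K=V-1$.

The nearly square, noncentered case is the hard one. It can be deduced from the theorems of \citet{livshyts} or \citet{ltv} on square matrices, whose proofs combine nets built by random rounding with the arithmetic structure of random normal vectors. \citet{tikhomirov} is closest to us in method. He avoids nets and, like us, gains integrability by leaving out a bounded number of vectors. He requires bounded densities, and treats the mean by a combinatorial construction on a product space. These theorems apply to much wider classes of matrices than ours and have better tails.

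Of this machinery we keep only the negative second moment identity, whose proof takes one sentence. We estimate distances to \emph{fixed} subspaces only, by a direct calculation. In the nearly square case we remove at most $r$ columns and restore them by elimination, so the union bound has at most $r$ terms. The mean is handled by comparing it with the average of the remaining columns.

\subsection{Outline}

Section~\ref{background} recalls the model and fixes the meaning of the constants. The whole proof of Theorem~\ref{main} is in Sections~\ref{distsec} and~\ref{mainsec}. Sections~\ref{concsec} and~\ref{applications} are needed only for Proposition~\ref{order}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. If $A$ has full column rank, then $A^+=(A^TA)^{-1}A^T$. The all-ones vector is $\mathbf 1$, and $\mathrm{Gamma}(a)$ has shape $a$ and scale $1$.

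\section{Background}\label{background}

\subsection{Latent Dirichlet Allocation}

The topics $\phi_1,\dots,\phi_K$ are the columns of $\Phi$. Each document has its own mixing vector $\mathbf h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$, and its tokens are drawn independently from the distribution $\Phi\mathbf h$. With $\alpha_0:=\sum_j\alpha_j$, topic $j$ has expected proportion $\alpha_j/\alpha_0$. Tokens are encoded as canonical basis vectors of $\R^V$. A \emph{sample} is a pair of tokens $(\mathbf x,\mathbf x')$ from a fresh document.

\subsection{Spectral properties of the moments}

Given $\Phi$, let $M_1:=\E[\mathbf x]$ and $M_2:=\E[\mathbf x\mathbf x'^T]$. The first two moments of $\mathbf h$ give the identity of \citet{anandkumar},
\begin{equation}\label{moments}
M:=M_2-\frac{\alpha_0}{\alpha_0+1}M_1M_1^T=\frac1{\alpha_0+1}\sum_{j=1}^K\frac{\alpha_j}{\alpha_0}\,\phi_j\phi_j^T .
\end{equation}

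\subsection{Assumptions}\label{assumptions}

Guti\'errez lets the constants in (\ref{original}) depend on the moments of the entries. In his proof these are the moments of a unit-variance Gamma variable, which are determined by $\beta$. Accordingly $c_0$ may depend on $\beta$ and $\delta$, but not on $V$ or $K$. Remark~\ref{sparse} shows that dependence on $\beta_0$ and $\delta$ alone is impossible.

For topic number estimation, $\alpha_0$ is known and $\beta_0$ is finite. As in Section~2.3 of his paper, success means counting all topics of proportion above $\epsilon$ and no spurious ones, that is, $K_\epsilon\le\hat K\le K$. This is exact recovery when every topic has proportion above $\epsilon$. The logarithmic sample size refers to fixed $\beta_0$. Remark~\ref{limits} shows that both conventions are needed.

\section{Singular Value Bounds}\label{bounds}

We use two textbook properties of the Dirichlet distribution.

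\begin{fact}\label{dirichlet}
Let $\gamma\in\R^V$ have independent $\mathrm{Gamma}(\beta)$ coordinates. Then $\gamma=S\phi$, where $S\sim\mathrm{Gamma}(\beta_0)$ and $\phi\sim\mathrm{Dir}(\beta,\dots,\beta)$ are independent. The covariance matrix of $\phi$ is $(I-\mathbf 1\mathbf 1^T/V)/((\beta_0+1)V)$.
\end{fact}

We therefore rescale, and put
\[
X:=\sqrt{(\beta_0+1)V}\;\Phi .
\]
Its columns $X_1,\dots,X_K$ are independent, with a common mean $\mu$ and covariance at most $I$.

\subsection{Distance to a fixed subspace}\label{distsec}

The next lemma rests on a coincidence: the modulus of the Fourier transform of one Gamma law is the Laplace transform of another, evaluated at the squared argument. It is therefore a mixture of Gaussian functions.

Fourier bounds for projections appear in \citet{rv15}, and reduction to Gaussian mixtures is developed in \citet{ent}. The determinant inequality below is the elementary Gaussian case of the geometric Brascamp--Lieb inequality \citep{ball,barthe}. No result of these papers is assumed.

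\begin{lemma}\label{distance}
Let $W\subset\R^V$ be a fixed subspace of codimension $m\ge1$, and let $d:=\dist(X_1,W)$. Then
\begin{equation}\label{laplace}
\E e^{-sd^2}\le\Bigl(1+\frac s{9q}\Bigr)^{-qm}\qquad(s\ge0).
\end{equation}
Consequently $\P(d\le\eta)\le4\eta^{2q}$ for all $\eta>0$, and $\E d^{-2}\le18/m$ if $m\ge r$.
\end{lemma}

\begin{proof}
Let the columns of $U\in\R^{V\times m}$ be an orthonormal basis of $W^\perp$, and put $u:=2s/\beta$. Take $\gamma$ as in Fact~\ref{dirichlet}, $g\sim N(0,I_m)$, $z\sim N(0,1)$ and $\tau_1,\dots,\tau_V\sim\mathrm{Gamma}(\beta/2)$, all independent. For real $\xi$,
\[
|\E e^{\mathrm i\xi\gamma_1}|=(1+\xi^2)^{-\beta/2}=\E e^{-\xi^2\tau_1}.
\]
Let $D$ be diagonal with entries $D_i:=1+2u\tau_i$. Since $\E S^2=\beta(\beta_0+1)V$, Jensen's inequality in $S$ gives the first step of
\[
\E e^{-sd^2}\le\E e^{-u\|U^T\gamma\|^2/2}
=\E e^{\mathrm i\sqrt u\langle Ug,\gamma\rangle}
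\le\E e^{-u\sum_i\tau_i(Ug)_i^2}
=\E\det(U^TDU)^{-1/2}.
\]
The two equalities are Gaussian integrals in $g$.

The eigenvalues of $U^TDU$ are $w_l^TDw_l$ for some orthonormal basis $w_1,\dots,w_m$ of $W^\perp$. The weighted AM--GM inequality gives $w_l^TDw_l\ge\prod_iD_i^{w_{l,i}^2}$. Hence $\det(U^TDU)\ge\prod_iD_i^{p_i}$, where the numbers $p_i:=\sum_lw_{l,i}^2=(UU^T)_{ii}$ are nonrandom, lie in $[0,1]$ and sum to $m$. By independence and Jensen's inequality,
\[
\E e^{-sd^2}\le\prod_i\E D_i^{-p_i/2}\le\bigl(\E D_1^{-1/2}\bigr)^m .
\]

It remains to bound one scalar integral. Put $a:=s/(9q)$ and $Y:=9z^2$. Then
\[
\E D_1^{-1/2}=\E e^{-u\tau_1z^2}=\E(1+uz^2)^{-\beta/2}\le\E(1+aY)^{-q}\le(1+a)^{-q}\,\E Y^{-qa/(1+a)} .
\]
The first inequality is Bernoulli's, with exponent $\beta/(2q)\ge1$. The second is AM--GM in the form $1+aY\ge(1+a)Y^{a/(1+a)}$. The last expectation is at most $1$ by Jensen's inequality, because $q\le1/4$ and
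$\E Y^{-1/4}=2^{-1/4}\Gamma(1/4)/\sqrt{3\pi}=0.993\ldots<1$. This proves (\ref{laplace}).

Markov's inequality with $s=\eta^{-2}$ gives $\P(d\le\eta)\le e(9q\eta^2)^q\le4\eta^{2q}$. If $m\ge r$, then $qm\ge2$, and integrating (\ref{laplace}) over $s\ge0$ gives $\E d^{-2}\le9q/(qm-1)\le18/m$.
\end{proof}

\subsection{The least singular value of a Dirichlet random matrix}\label{mainsec}

\begin{proof}[Proof of Theorem~\ref{main}]
The event in (\ref{tail}) is $\sigma_K(X)\le t\sqrt{m/K}$. Let $d_j$ be the distance from $X_j$ to the span of the other columns. Lemma~\ref{distance} applies to $d_j$ conditionally on those columns. In particular every $d_j$ is almost surely positive, so $X$ has rank $K$ and each of these spans has codimension $m$.

\smallskip
\emph{The case $m\ge r$.} Row $j$ of $X^+$ lies in the column space of $X$, has inner product $1$ with $X_j$, and is orthogonal to the other columns, so its length is $1/d_j$. Thus
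\begin{equation}\label{frobenius}
\E\,\sigma_K(X)^{-2}\le\E\|X^+\|_F^2=\sum_{j=1}^K\E d_j^{-2}\le\frac{18K}{V-K+1},
\end{equation}
and Markov's inequality gives (\ref{tail}).

\smallskip
\emph{The case $m<r$.} Let $A$ consist of the first $k:=\max\{V-r,0\}$ columns of $X$. At most $r$ columns remain. If $k=0$, all terms containing $A^+$ below are read as zero.

For $v\in\R^K$ we have
\[
|v_j|\le\frac{\|Xv\|}{d_j},\qquad (v_1,\dots,v_k)^T=A^+Xv-\sum_{j>k}v_jA^+X_j .
\]
Bounding $\|v\|$ by the triangle inequality, we obtain
\begin{equation}\label{eliminate}
\sigma_K(X)\ge\frac{\min\{1,d_{k+1},\dots,d_K\}}Z,\qquad
Z:=\|A^+\|+\sum_{j>k}\bigl(1+\|A^+X_j\|\bigr).
\end{equation}

We claim that $\E Z\le4r\sqrt V$. This is clear if $k=0$. Otherwise $V>r\ge8$, and (\ref{frobenius}) applied to $A$ gives $\E\|A^+\|_F^2\le18k/(r+1)\le2k$. The column average $\bar X:=A\mathbf 1/k$ satisfies $A^+\bar X=\mathbf 1/k$ and $\E\|\mu-\bar X\|^2\le V/k$. So for $j>k$,
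\begin{align*}
\E\|A^+X_j\|&\le\E\|A^+(X_j-\mu)\|+\E\bigl[\|A^+\|\,\|\mu-\bar X\|\bigr]+\|\mathbf 1/k\|\\
&\le\sqrt{2k}+\sqrt{2V}+1 .
\end{align*}
For the first term we used that $X_j$ is independent of $A$ with covariance at most $I$. For the second we used Cauchy--Schwarz. Hence $\E Z\le\sqrt{2V}+r(2\sqrt{2V}+2)\le4r\sqrt V$, as claimed.

Put $\eta:=\sqrt{rt}$. We may assume $\eta\le1$, since otherwise the bound in (\ref{tail}) exceeds $1$. From $V=K+m-1\le Km$ we get $t\sqrt{m/K}\le tm/\sqrt V\le\eta^2/\sqrt V$. Finally, (\ref{eliminate}), Markov's inequality and Lemma~\ref{distance} give
\[
\P\Bigl(\sigma_K(X)\le\frac{\eta^2}{\sqrt V}\Bigr)
\le\P\Bigl(Z\ge\frac{\sqrt V}\eta\Bigr)+\sum_{j>k}\P(d_j\le\eta)
\le4r\eta+4r\eta^{2q}\le8r(rt)^q .
\]

\smallskip
To deduce (\ref{original}), take $t:=\min\{\sqrt{\delta/18},\,r^{-1}(\delta/(8r))^{1/q}\}$ and $c_0:=t/\sqrt2$, and note that $\beta_0+1\le2\beta_0$ when $V\ge1/\beta$.
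\end{proof}

\begin{remark}\label{sparse}
The dependence of $c_0$ on $\beta$ cannot be replaced by dependence on $\beta_0$. Take $\beta_0=1/4$, $K=V-1$ and $\eta=V^{-3/2}$. Each entry of $\Phi$ has law $\mathrm{Beta}(\beta,\beta_0-\beta)$. Integrating its density shows that it exceeds $1-\eta$ with probability at least $c\eta^{1/4}/V$, for an absolute $c>0$. Each column therefore has such an entry with probability at least $cV^{-3/8}$, in a uniformly distributed row.

With probability tending to $1$, at least $cV^{5/8}/2$ columns have such an entry, and by the birthday bound two of them have it in the same row. Then $\sigma_K(\Phi)=O(V^{-3/2})$, whereas the threshold in (\ref{original}) has order $c_0/V$.
\end{remark}

\subsection{Concentration lemmas}\label{concsec}

Proposition~\ref{order} needs two more estimates. The first treats a bounded number of topics in a large vocabulary. It also gives (\ref{original}) when $\beta_0$ and $K$ are both fixed and $V$ is large.

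\begin{lemma}\label{few}
Let $\Psi$ consist of $k\ge1$ specified columns of $\Phi$, let $\delta\in(0,1)$, and let $n\ge1+(\beta_0+1)\ln(8k/\delta)$ be an integer. If $V\ge4n^2k^2/\delta$, then $\sigma_k(\Psi)^2\ge1/(2n^2)$ with probability greater than $1-\delta/2$.
\end{lemma}

\begin{proof}
Label the columns $\phi_1,\dots,\phi_k$. Gershgorin's theorem for $\Psi^T\Psi$ gives
\[
\sigma_k(\Psi)^2\ge\min_{j\le k}\|\phi_j\|^2-\sum_{i<j\le k}\langle\phi_i,\phi_j\rangle .
\]
Each inner product is nonnegative with mean $1/V$. So the sum exceeds $1/(2n^2)$ with probability less than $n^2k^2/V\le\delta/4$.

Now draw $n$ words from $\phi_j$. Given that the first $i\ge1$ are distinct, the next repeats one of them with probability $i(\beta+1)/(\beta_0+i)\ge1/(\beta_0+1)$, by Dirichlet conjugacy. Hence all $n$ are distinct with probability at most $e^{-(n-1)/(\beta_0+1)}\le\delta/(8k)$. Conditionally on $\|\phi_j\|\le1/n$, they are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Thus $\P(\|\phi_j\|\le1/n)\le\delta/(4k)$, and a union bound completes the proof.
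\end{proof}

The second estimate is standard in spectral learning; see \citet{anandkumar}. Let $\hat M_1$ and $\hat M_2$ be the averages of $\mathbf x$ and $(\mathbf x\mathbf x'^T+\mathbf x'\mathbf x^T)/2$ over $N$ samples, and put
\[
\hat M:=\hat M_2-\frac{\alpha_0}{\alpha_0+1}\hat M_1\hat M_1^T,\qquad \rho:=6\sqrt{\frac{\ln(4/\delta)}N}.
\]

\begin{lemma}\label{concentration}
For every $\Phi$ and $\delta\in(0,1)$, we have $\|\hat M-M\|\le\rho$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
McDiarmid's inequality \citep{mcdiarmid} states that if a function $f$ of $N$ independent variables changes by at most $b$ when one variable changes, then $\P(f\ge\E f+u)\le e^{-2u^2/(Nb^2)}$.

Let $f$ be the distance of an average of $N$ i.i.d.\ canonical basis vectors from its mean. Then $\E f\le1/\sqrt N$, and we may take $b=\sqrt2/N$. With $u=\rho/6$ we get $f\le\rho/3$ with probability at least $1-\delta/4$. Apply this to $\mathbf x\in\R^V$ and to $\mathbf x\mathbf x'^T\in\R^{V\times V}$. Symmetrization does not increase the error, and
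$\|\hat M-M\|\le\|\hat M_2-M_2\|_F+2\|\hat M_1-M_1\|$.
\end{proof}

\section{Application to Topic Number Estimation}\label{applications}

Following \citet{gutierrez} and \citet{cheng}, we threshold the spectrum of the empirical moment matrix:
\[
\hat K:=\#\{i:\lambda_i(\hat M)>\rho\}.
\]

\begin{proof}[Proof of Proposition~\ref{order}]
On the event of Lemma~\ref{concentration}, Weyl's inequality gives $|\lambda_i(\hat M)-\lambda_i(M)|\le\rho$ for all $i$. Since $M$ has rank at most $K$, we get $\hat K\le K$.

Let $k:=K_\epsilon<1/\epsilon$, which we may assume is positive, and let $\Psi$ collect the topics of proportion above $\epsilon$. Dropping the other terms of (\ref{moments}) gives $\lambda_k(M)>\epsilon\,\sigma_k(\Psi)^2/(\alpha_0+1)$. Hence $\hat K\ge k$ whenever the right side is at least $2\rho$, that is, whenever
\begin{equation}\label{samples}
N\ge\frac{144(\alpha_0+1)^2\ln(4/\delta)}{\epsilon^2\,\sigma_k(\Psi)^4}.
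\end{equation}
By Lemma~\ref{few}, this holds with probability greater than $1-\delta/2$. The last assertion of the proposition follows because the required $N$ does not involve $V$ or $K$.
\end{proof}

When the vocabulary is too small for Lemma~\ref{few}, Theorem~\ref{main} still bounds $\sigma_k(\Psi)$. Substituting that bound into (\ref{samples}) gives an explicit sample size for every $V$, $k$ and $\beta$.

\begin{remark}\label{limits}
Neither convention of Section~\ref{assumptions} can be dropped when $\delta<1/2$.

First, no sample size guarantees $\hat K=K_\epsilon$ for all $\alpha$. Take $K=2$ and $\epsilon<1/2$. The count $K_\epsilon$ jumps as $\alpha_1/\alpha_0$ crosses $\epsilon$, while the law of the data varies continuously.

Second, logarithmically many samples cannot suffice if $\beta$, rather than $\beta_0$, is fixed. Any two tokens coincide with probability at most $\E\|\phi_1\|^2=(\beta+1)/(\beta V+1)$. If $N=o(\sqrt V)$, all $2N$ tokens are therefore distinct with probability tending to $1$. Given this event, the symmetry of the prior makes the data uniform on sequences of distinct words, whatever $K$ and $\alpha$ are. So one topic cannot be distinguished from two topics of equal weight.
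\end{remark}

\section{Conclusions and Further Work}

The singular value guarantee for LDA follows from one Laplace transform estimate and elementary linear algebra. The Dirichlet law enters Section~\ref{mainsec} only through its covariance and the two consequences of Lemma~\ref{distance}. The same proof therefore applies to any i.i.d.\ topics with these properties.

For nearly square matrices, our tail $t^q$ is weaker than the tails in the works cited above, which are linear in $t$ up to exponentially small terms. This does not affect (\ref{original}), which prescribes no rate in $\delta$. It would be interesting to obtain a linear tail by an equally short argument.

\end{document}
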